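# Extrapolating Optimal Transport Beyond the Sample: Forecasting Radii and Certificates in Distributionally-Robust Learning with Bounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball around the training sample contains the true distribution only if its radius is at least the unknown distance between the two. We show that for every bounded transport cost this distance can be estimated from the sample itself, to any additive accuracy, at a sample size that depends on neither the space nor the distribution. It can also be forecast: for any fixed $t$, a large enough sample of size $N$ predicts the distance at sample size $tN$. For bounded losses with uniformly bounded covering numbers, the same sample recovers, up to an arbitrarily small slack in radius and value, the certificate that marginal-constrained robust learning would return given $tN$ labels and unlimited unlabeled data. These results follow from one theorem: the optimal assignment value of any $n\times n$ matrix with entries in $[0,1]$ can be estimated from a random $o(n)\times o(n)$ submatrix. The guarantees are information-theoretic. The sample size that we require is a tower of exponentials, and we give no efficient algorithm.

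## 1 Introduction

Distributionally-robust learning (DRL) trains a predictor against the worst distribution in a decision set. When the set contains the true distribution, the worst-case loss certifies the predictor's risk. A Wasserstein ball large enough to contain the truth, however, often admits no useful predictor. Frogner, Claici, Chien and Solomon (2019) proposed to shrink the ball by using unlabeled data to fix the feature marginal. They obtained nontrivial certificates in many cases where the plain ball gives none.

Their method leaves the user with three questions. First, what is the radius? Their certificates use the distance from the labeled sample to the full dataset, which a learner does not have. A bound that is correct up to a constant factor is a poor substitute, because the constrained set is empty below one radius and can become uninformative soon after. Second, how much unlabeled data is needed to evaluate the certificate? Third, if the certificate is too weak, would ten times as many labels repair it?

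In this paper we show that the labeled sample alone contains the answers to all three questions. We assume a bounded cost and, for certificates, a bounded loss class with uniformly bounded covering numbers. We make no assumption on dimension, smoothness or support size. The results therefore cover the regime that motivates the method, in which the sample is large and still far from the truth.

The third question resembles the unseen-species problem, which asks how many new species a larger sample would reveal. That count is a sum over species, and its terms can be extrapolated separately. A transport cost is the value of a global optimization, and here almost all points on both sides of it have not been drawn yet. Our main theorem shows that extrapolation by any constant factor is nevertheless possible once the sample is large enough. Our bound on "large enough" is far too big for practical use.

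## 2 Background

### 2.1 Notation

All spaces are Polish and all functions are Borel. For a cost $c$ with values in $[0,1]$, let $W_c(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. The cost need not be a metric. We write $\hat\mu_n$ for the empirical distribution of the first $n$ terms of an i.i.d. sequence from $\mu$.

The symbol $\operatorname{poly}$ denotes a polynomial with absolute coefficients, which may change between occurrences. For $\eta\in(0,1/2]$, let $\operatorname{Tow}_\eta(u)$ be the result of applying $\exp$ to $u$ a total of $\lceil\eta^{-C}\rceil$ times. Here $C$ is a sufficiently large absolute constant, which may differ between statements.

### 2.2 Distributional robustness with a known feature marginal

Let $\mathbb P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Let $\ell_\theta:\mathcal Z\to[0,1]$ be the loss of hypothesis $\theta\in\Theta$. Fix a known, nonempty, closed convex set $\mathcal I$ of label distributions, such as one given by intervals on the class probabilities. The decision set and certificate of Frogner et al. with $n$ labels are

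$$
\mathcal P_{n,\varepsilon}=\{\mu:\ \mu_{\mathcal X}=\mathbb P_{\mathcal X},\ \mu_{\mathcal Y}\in\mathcal I,\ W_c(\mu,\hat{\mathbb P}_n)\le\varepsilon\},
\qquad
f_{n,\varepsilon}(\theta)=\sup_{\mu\in\mathcal P_{n,\varepsilon}}\mathbf E^\mu\ell_\theta .
$$

Using the exact marginal $\mathbb P_{\mathcal X}$ corresponds to unlimited unlabeled data. We call

$$\varepsilon_n=W_c(\mathbb P,\hat{\mathbb P}_n)$$

the **oracle radius**. If $\mathbb P_{\mathcal Y}\in\mathcal I$, it is the smallest radius at which the decision set contains $\mathbb P$.

### 2.3 Related work

Radii that cover the true distribution usually come from a priori concentration bounds (Fournier and Guillin, 2015; Mohajerin Esfahani and Kuhn, 2018; Weed and Bach, 2019), which depend on a dimension. Smaller radii can certify the risk without covering the distribution (Gao, 2023). Among data-driven approaches, Maurer (2022) bounds $\varepsilon_n$ through a metric version of the missing mass, and Papp and Sherlock (2022) center the plug-in estimator. Genans and Wintenberger (2026) estimate the error of an optimally reweighted sample. We know of no published estimator of $\varepsilon_n$ that is uniformly consistent over all bounded costs.

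Extrapolation of species counts goes back to Good and Toulmin (1956). Its reach was determined by Orlitsky, Suresh and Wu (2016), and Valiant and Valiant (2011) obtained related results for total variation distance. Our use of Chebyshev polynomials follows Wu and Yang (2019).

Assignment values can be approximated with subquadratically many *adaptive* queries to the cost matrix (Bhattacharya, Kiss and Saranurak, 2023; Beretta and Rubinstein, 2023). A learner cannot make such queries about points that it has not sampled. Passive sampling has been studied for matching size from random edges (Kapralov et al., 2020) and for connected components from random vertices (Klusowski and Wu, 2020).

Our proof borrows three further ideas. Matching programs can be solved locally on graphs of bounded degree (Kuhn, Moscibroda and Wattenhofer, 2006). Edges can be sampled by their probability of lying in an optimal matching, with likely and unlikely edges analyzed separately, as in stochastic matching (Behnezhad, Derakhshan and Hajiaghayi, 2020). Finally, we use an energy increment of the kind found in regularity lemmas (Frieze and Kannan, 1999).

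## 3 Extrapolating transport costs

### 3.1 The bias of plug-in estimates

The natural estimate of $\varepsilon_N$ is the distance between two halves of the sample. It is not uniformly consistent. Take $c(z,z')=\mathbf 1\{z\ne z'\}$ and let $\mathbb P$ be uniform on $N$ points. Then $\varepsilon_N$ is the fraction of points never observed, which tends to $e^{-1}$. The distance between the halves is at least the fraction of one half that the other misses, which tends to $e^{-1/2}$. For nonatomic $\mathbb P$ both quantities equal $1$, so no fixed rescaling removes the bias.

The same example, with a single label, shows that replacing $\mathbb P_{\mathcal X}$ by an unlabeled sample of size $N/2$ shifts the smallest feasible radius by a constant.

### 3.2 Problem formulation and main theorem

For $A\in[0,1]^{n\times n}$, let

$$\operatorname{opt}(A)=\min_{\pi}\frac1n\sum_{i=1}^nA_{i,\pi(i)},$$

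with the minimum over permutations. A *random $m\times m$ submatrix* is obtained by drawing $m$ rows and, independently, $m$ columns, uniformly without replacement. Only its $m^2$ entries are observed.

**Theorem 1 (Extrapolation).** *Let $\eta\in(0,1/2]$, $t\ge1$, $m\ge\operatorname{Tow}_\eta(t)$ and $m\le n\le tm$. There is a function $F:[0,1]^{m\times m}\to[0,1]$ such that, for every $A\in[0,1]^{n\times n}$ and a random $m\times m$ submatrix $A'$ of $A$,*

$$\mathbf E\,|F(A')-\operatorname{opt}(A)|\le\eta .$$

Letting $\eta\to0$ and $t\to\infty$ slowly gives error $o(1)$ with $m=o(n)$. In particular, the matching number of any bipartite graph with $n$ vertices on each side can be estimated within $o(n)$ from a random induced subgraph on $o(n)$ vertices.

For distributions on a known finite set, only the weights are hidden and the whole cost matrix can be consulted. In Theorem 1 the matrix itself is hidden. This is what allows an application to arbitrary distributions.

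**Corollary 2.** *Let $\eta,t,m,n$ be as in Theorem 1. Suppose that we observe the costs $c(X_i,Y_j)\in[0,1]$ between $m$ draws from $\mu$ and $m$ independent draws from $\nu$. There are estimators, not depending on $\mu$, $\nu$ or $c$, with mean absolute error at most $\eta$ for each of*

1. *the cost $W_c(\hat\mu_n,\hat\nu_n)$ between the two samples continued to size $n$;*
2. *the number $\mathbf E\,W_c(\mu,\hat\nu_n)$.*

Section 4 derives Theorem 1 from three lemmas. Their proofs, and that of the corollary, are in the appendices.

## 4 Algorithm and analysis

The estimator learns a rule that marks a sparse set of row–column pairs, including pairs that it has not seen. On a sparse graph the optimal dual prices are local, so they can be extrapolated, though with large noise. We then show that noisy prices suffice to improve the rule.

### 4.1 A Bayesian matching problem

Take $\eta=1/L$ for an integer $L\ge2$. We obtain error $14\eta$, which suffices after rescaling. Round the weights $1-A_{ij}$ to multiples $w_{ij}$ of $\eta$. The task is now to estimate the maximum weight of a perfect matching.

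**Names.** Permute the rows and columns at random. Write $Lw_{ij}=a_{ij}+b_{ij}$ modulo $L+1$, with the $a_{ij}$ independent and uniform. Give row $i$ the name $(i,(a_{ij})_j)$ and column $j$ the name $(j,(b_{ij})_i)$. The weight $w(x,y)$ is then a known function of the names $x,y$.

An observer of the submatrix can generate the sampled names with the correct joint law. The indices are uniform and distinct, and the shares are uniform subject to the $m^2$ observed sums.

It is therefore enough to treat the following model. There are known finite, disjoint sets of possible row and column names, and a known weight function $w$. An instance is a hidden set $U=R\cup S$ of $n$ row names and $n$ column names. Let $\mathrm{OPT}$ be its maximum matching weight divided by $n$. The learner may make $m$ independent uniform **draws** from each of $R$ and $S$. Since $n$ is known, these draws can be simulated from a sample without replacement.

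**Priors.** There are finitely many instances and observations, and the risk is convex in the estimator. By the minimax theorem, it suffices to achieve small average error under an arbitrary known prior on $U$. Internal randomness can be averaged out.

Fix a prior. From now on, expectations include $U$. The **history** consists of the learner's draws and coin flips so far, and an object is **known** if it is a function of the history. Fresh draws are independent of the history given $U$. For vectors indexed by $U$, put

$$\langle u,u'\rangle=\frac1n\sum_{v\in U}u_vu'_v,\qquad\|u\|^2=\langle u,u\rangle .$$

### 4.2 Observing prices on a sparse graph

Let $H$ be a known bipartite graph on all possible names. Write $H[U]$ for its restriction to $U$, and $d_v$ for degrees in $H[U]$. For $K\ge1$, call $H$ **$K$-sparse** if

$$\mathbf E\,\frac1{2n}\sum_{v\in U}e^{d_v/K}\le e .$$

By convexity, the union of a $K$-sparse graph and a $K'$-sparse graph is $(K+K')$-sparse.

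Call $p\in[0,1]^U$ *feasible* for $H$ if $p_x+p_y\ge w(x,y)$ on every edge of $H[U]$. Let $p^H$ minimize

$$\Psi(p)=\langle 1,p\rangle+\tfrac\eta2\|p\|^2$$

over feasible $p$, and put $V(H)=\Psi(p^H)$. Linear programming duality and strong convexity give

$$0\le V(H)\le\mathrm{OPT}+\eta,\qquad \Psi(p)\ge V(H)+\tfrac\eta2\|p-p^H\|^2\quad\text{for feasible }p. \tag{1}$$

**Lemma 3 (Noisy prices).** *Let $H$ be known and $K$-sparse, and let $\beta,\zeta\in(0,1/2]$. Put $u_v=\phi_v(p^H_v)$, where the $\phi_v:[0,1]\to[0,1]$ are known and $1/\eta$-Lipschitz. There is a number $1\le D\le\exp\exp\operatorname{poly}(K/(\eta\beta\zeta))$, depending only on $K,\eta,\beta,\zeta$, with the following property.*

*From at most $\beta n$ fresh draws per side in expectation, the learner can compute $\hat u_v\in[-D,D]$ for every name $v$, such that $\hat u=u+r+z$ on $U$, where*

$$\mathbf E\|r\|^2\le\zeta^2,\qquad \mathbf E\Big[\Big(\sum_{v\in U}\alpha_vz_v\Big)^2\,\Big|\,U,\mathcal F\Big]\le D\sum_{v\in U}\alpha_v^2\quad\text{for all }\alpha\in\mathbb R^U .$$

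*Here $\mathcal F$ is the history before these draws.*

A single $\hat u_v$ says almost nothing about $u_v$. Averages over many vertices are accurate, and the number of vertices needed does not depend on $n$.

### 4.3 Drawing edges from the posterior

Let $M\subseteq R\times S$ be a matching determined by $U$ and the current history $\mathcal F_0$. Fix an integer $s\ge1$ and $0<\tau\le\min(1,s/n)$. Make fresh draws $(X_j,Y_j)$ from $R\times S$ for $j=1,\dots,s$, and let $\mathcal F_j$ be the history after the $j$th pair. With the convention $0/0=0$, define

$$q_j(x,y)=\frac{\Pr(xy\in M\mid\mathcal F_{j-1})}{\Pr(x,y\in U\mid\mathcal F_{j-1})},\qquad \bar q=\frac1s\sum_{j=1}^s\min(q_j,\tau). \tag{2}$$

Let $H'$ contain each pair of names $xy$ independently with probability $\bar q(x,y)/\tau$. We regard $\bar q$ as symmetric, and as zero on pairs from the same side. The *load* of $v$ is $\sigma_v=\sum_{v'\in U}\bar q(v,v')$.

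A single posterior can overload a few vertices of the true instance. Averaging over time prevents this.

**Lemma 4 (Posterior graph).** *We have $\mathbf E\frac1{2n}\sum_{v\in U}e^{\sigma_v/4}\le e$ and $\mathbf E\langle1,\sigma\rangle\le2$, and $H'$ is $(8/\tau)$-sparse. Moreover, for every $\mathcal F_0$-measurable function $h$ from pairs of names to $[0,1]$,*

$$\mathbf E|M\cap H'|+\mathbf E\sum_{R\times S}\bar q\,h\ \ge\ \mathbf E\sum_Mh . \tag{3}$$

We apply this to a matching whose edges violate the current prices. Edges of $M$ with high posterior probability enter $H'$ themselves. The others are replaced by many edges of small weight, over which the noise in Lemma 3 averages out.

**Lemma 5 (Progress).** *Let $\beta\in(0,1/2]$ and $n\ge1/\beta$. Suppose that $H$ is known and $K$-sparse, and that $\mathbf EV(H)\le\mathbf E\,\mathrm{OPT}-6\eta$. From $\operatorname{poly}(1/\eta)\beta n$ fresh draws in expectation, the learner can find a $K^+$-sparse graph $H^+\supseteq H$ with*

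$$K^+\le\exp\exp\operatorname{poly}(K/(\eta\beta)),\qquad \mathbf EV(H^+)\ge\mathbf EV(H)+c_0\eta^{21},$$

*where $c_0>0$ is absolute.*

The gain depends on neither $K$ nor $n$, so a bounded number of rounds suffices.

### 4.4 Proof of Theorem 1

For the given prior, the estimator is as follows.

> **Algorithm 1.**
> 1. Start with $H=\emptyset$, which is $1$-sparse.
> 2. While $\mathbf EV(H)\le\mathbf E\,\mathrm{OPT}-6\eta$, replace $H$ by the graph $H^+$ of Lemma 5.
> 3. Apply Lemma 3 with $u=p^H$ and $\zeta=\eta$.
> 4. Average $\hat u$ over $\lceil\beta n\rceil$ fresh draws from each side. Return the sum of the two averages, clipped to $[0,1]$.

The test in step 2 depends only on the prior. Since $V\le2$, there are $O(\eta^{-21})$ rounds. At the end, (1) gives

$$\mathbf E|V(H)-\mathrm{OPT}|\le\mathbf E(\mathrm{OPT}+\eta-V(H))+\eta\le8\eta .$$

Also $|V(H)-\langle1,p^H\rangle|\le\eta$. By Lemma 3, the output before clipping estimates $\langle1,p^H\rangle$ with mean absolute error at most

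$$\sqrt2\,\eta+\sqrt{2D/n}+2D/\sqrt{\beta n}.$$

This is at most $3\eta$ once $n\ge\operatorname{poly}(D/(\eta\beta))$.

Choose $\beta=1/(t\operatorname{poly}(1/\eta))$ so that the expected total number of draws is at most $\eta m$. Return $0$ if more than $m$ are requested, which happens with probability at most $\eta$. Including the rounding, the error is at most $14\eta$.

Each round applies a bounded number of exponentials to $\max(K,1/(\eta\beta))$. The condition on $n$ therefore follows from $n\ge m\ge\operatorname{Tow}_\eta(t)$. ∎

## 5 Application: Forecasting radii and certificates

### 5.1 The oracle radius

**Theorem 6 (Radius).** *Let $\eta\in(0,1/2]$, $t\ge1$, $N\ge\operatorname{Tow}_\eta(t)$ and $N\le n\le tN$. There is a statistic $\hat\varepsilon_n$ of the pairwise costs among the first $N$ examples such that, for every space, every cost with values in $[0,1]$ and every $\mathbb P$,*

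$$\Pr\big(\varepsilon_n\le\hat\varepsilon_n\le\varepsilon_n+\eta\big)\ge1-\eta .$$

For $n=N$ this gives a ball that covers the true distribution and whose radius exceeds the smallest possible one by $o(1)$, uniformly over all such problems. For $n>N$ it predicts the radius that additional labels would achieve.

### 5.2 The certificate

For a distribution $\mathbb Q$ on $\mathcal X$, put

$$d_{\mathbb Q}(\theta,\theta')=\mathbf E^{\mathbb Q}\max_y|\ell_\theta(X,y)-\ell_{\theta'}(X,y)| .$$

**Theorem 7 (Certificate).** *Let $\eta\in(0,1/2]$ and $t\ge1$, and let the cost and losses take values in $[0,1]$. Suppose that $\Theta$ is countable and has an $(\eta/60)$-net of size at most $J$ under every $d_{\mathbb Q}$. Let $N\ge\operatorname{Tow}_\eta(t|\mathcal Y|J)$ and $N\le n\le tN$.*

*From the first $N$ labeled examples, with no unlabeled data, one can form a function $\hat f$ such that, with probability at least $1-\eta$,*

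$$f_{n,\varepsilon}(\theta)\ \le\ \hat f_\varepsilon(\theta)\ \le\ f_{n,\varepsilon+\eta}(\theta)+\eta$$

*for all $\theta\in\Theta$ and all $\varepsilon$ with $\mathcal P_{n,\varepsilon}\ne\emptyset$.*

For norm-bounded linear predictors on bounded features, with a Lipschitz loss, Sudakov's inequality gives a value of $J$ that does not depend on the dimension.

### 5.3 Discussion

Suppose that $\mathbb P_{\mathcal Y}\in\mathcal I$. Under the assumptions of Theorem 7, the two theorems together give, with probability at least $1-2\eta$ and for all $\theta$,

$$\mathbf E^{\mathbb P}\ell_\theta\le f_{n,\varepsilon_n}(\theta)\le\hat f_{\hat\varepsilon_n}(\theta)\le f_{n,\varepsilon_n+2\eta}(\theta)+\eta .$$

Uniform convergence would already bound the risk for such classes. The new conclusion concerns the robust value itself. Its definition involves an oracle radius, the exact feature marginal and labels not yet collected, and none of these is needed to recover it up to the stated slack.

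The factor $t$ cannot grow quickly. For the cost $\mathbf 1\{z\ne z'\}$ on $k$ points, $W_c(\hat\mu_n,\hat\nu_n)$ is within $\sqrt{k/n}$ of the total variation distance in expectation. Estimating that distance to a small constant accuracy takes $\Omega(k/\log k)$ samples (Valiant and Valiant, 2011). Hence, for small fixed $\eta$, the conclusion of Theorem 1 requires $n/m=O(\log m)$.

## 6 Conclusion

Transport with a bounded cost can be extrapolated beyond a large enough sample by any constant factor, with no assumption on the distributions. As a result, the oracle radius of Wasserstein DRL can be estimated and forecast from labeled data alone. Under a covering condition, so can the marginal-constrained certificate.

Our bounds leave a wide quantitative gap. At fixed accuracy we extrapolate by an iterated logarithm of the sample size, while the limit above is a single logarithm. The estimator comes from the minimax theorem, and finding an efficient one is an open problem. Finally, our errors are additive, so they say little once the radius is already close to zero.

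## Appendix A. Proof of Lemma 3

Fix an integer $\Delta\ge1$. A **query** at $v\in U$ returns the set of neighbors of $v$ in $H[U]$ if $d_v\le\Delta$, and the symbol $\bot$ otherwise. We first compute prices from queries, and then simulate queries from draws.

### A.1 Prices are local

**Lemma 8.** *Let $H$ be $K$-sparse and $\xi\in(0,1)$. There are $\Delta\le\operatorname{poly}(K/(\eta\xi))$ and $Q\le\exp\operatorname{poly}(K/(\eta\xi))$, and a deterministic algorithm that maps $v\in U$ to $\tilde p_v\in[0,1]$ using $Q$ queries, such that $\mathbf E\|\tilde p-p^H\|^2\le\xi^2$. Every query is at $v$ or at a vertex returned earlier.*

*Proof.* Obtain $H_0$ from $H[U]$ by deleting the edges at vertices of degree above $\Delta$. Let $b$ be the number of those vertices, so that $\mathbf Eb\le2ne^{1-\Delta/K}$. Raising their prices to $1$ shows that $V(H)\le V(H_0)+2b/n$. Since $p^H$ is feasible for $H_0$, (1) gives

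$$\|p^H-p^{H_0}\|^2\le 4b/(\eta n).$$

For an integer $B\ge1$, consider

$$\Psi_B(p)=\Psi(p)+\frac B{2n}\sum_{xy\in H_0}\big(w(x,y)-p_x-p_y\big)_+^2$$

on $[0,1]^U$. This function is convex, its gradient is $3B\Delta$-Lipschitz, and its minimum is at most $V(H_0)$. Run $k=3B^2\Delta$ steps of projected gradient descent from $0$, with step size $1/(3B\Delta)$, and call the result $\tilde p$. The box has squared diameter $2$, so the standard convergence bound gives

$$\Psi_B(\tilde p)\le V(H_0)+3B\Delta/k=V(H_0)+1/B\le3 .$$

Raise each row price by the largest violation at that row. The result $p'$ lies in $[0,1]^U$, is feasible for $H_0$, and satisfies $\|p'-\tilde p\|^2\le6/B$. As $\Psi$ is $3$-Lipschitz on the box, $\Psi(p')\le V(H_0)+9/\sqrt B$. By (1),

$$\|p'-p^{H_0}\|^2\le18/(\eta\sqrt B).$$

Polynomial choices of $B$ and $\Delta$ now give the claimed error.

Each gradient step uses only the neighbors in $H_0$. A breadth-first search from $v$ with $Q=(\Delta+1)^k$ queries therefore determines $\tilde p_v$. ∎

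### A.2 Simulating one query

**Lemma 9.** *Let $\rho\in(0,1/2]$ and $\xi\in(0,1)$. To every finite set $\Gamma'$ one can assign a signed measure $\Lambda(\Gamma')$ on $\{T\subseteq\Gamma':|T|\le\Delta\}\cup\{\bot\}$ with the following properties.*

1. *Its $\ell_1$ norm is at most a number $W\le\exp\operatorname{poly}(\Delta/(\rho\xi))$.*
2. *Suppose that $\Gamma'$ keeps each element of a finite set $\Gamma$ independently with probability $\rho$. Then $\mathbf E\Lambda(\Gamma')$ is within $\xi$, in $\ell_1$, of the point mass at $\Gamma$ if $|\Gamma|\le\Delta$, and of the point mass at $\bot$ otherwise.*

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For an integer $k\ge8/\rho$, put

$$\psi(d)=\frac{\mathsf T_{k^3}\big(1-2(d-1)/k^4\big)}{\mathsf T_{k^3}(1+2/k^4)} .$$

The denominator is at least $\frac12(1+2/k^2)^{k^3}\ge\frac12e^k$. For $d\ge1$, the numerator has absolute value at most $\max\{1,(4d/k^4)^{k^3}\}\le e^{4d/k}$. Thus

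$$\psi(0)=1,\qquad|\psi(d)|\le2e^{-k}e^{\rho d/2}\quad(d\ge1).$$

Expand $\psi(d)=\sum_{j\le k^3}a_j\binom dj$. The coefficient $a_j$ is the $j$th forward difference of $\psi$ at $0$, so $|a_j|\le2^je^{j/4}\le3^j$. Set $\omega(j)=a_j((1-\rho)/\rho)^j$, with $\omega(j)=0$ for $j>k^3$. Then

$$\mathbf E\,\omega(\mathrm{Bin}(d,\rho))=(1-\rho)^d\psi(d).$$

Give each $T\subseteq\Gamma'$ with $|T|\le\Delta$ the mass $\rho^{-|T|}\omega(|\Gamma'\setminus T|)$. Give $\bot$ the mass that makes the total equal to $1$. All the mass is on $\bot$ when $|\Gamma'|>k^3+\Delta$. The norm is therefore at most $W=1+2(6/\rho)^{k^3+\Delta}$.

Consider a set $T\subseteq\Gamma$ with $|T|\le\Delta$ and $|\Gamma\setminus T|=j$. Its expected mass is $(1-\rho)^j\psi(j)$, which equals $1$ if $T=\Gamma$. For each $j\ge1$ there are at most $\binom{j+\Delta}\Delta$ such sets. The absolute values of their expected masses sum to at most

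$$2e^{-k}\sum_{j\ge0}\binom{j+\Delta}{\Delta}e^{-\rho j/2}=\frac{2e^{-k}}{(1-e^{-\rho/2})^{\Delta+1}}\le2e^{-k}(4/\rho)^{\Delta+1}.$$

The error at $\bot$ is no larger. Some $k\le\operatorname{poly}(\Delta/(\rho\xi))$ makes the total at most $\xi$. ∎

### A.3 Assembling the estimator

Take the algorithm of Lemma 8 with accuracy $\eta\zeta/3$. Extend it to inconsistent sequences of answers by letting it query $v$ for its remaining steps and output $0$.

Put $\rho=\beta/(2Q)$. Form $Q$ independent *batches*, each containing every vertex of $U$ independently with probability $\rho$. A batch is obtained from a Poisson number of draws per side, with mean $-n\log(1-\rho)\le2\rho n$. This meets the budget.

Use Lemma 9 with $\xi=\zeta/(10Q)$. If the $j$th query is at $v'$, answer it by the signed measure $\Lambda(\Gamma')$, where $\Gamma'$ is the set of $H$-neighbors of $v'$ in batch $j$. Define $\hat u_v$ as the sum, over all answer sequences, of the product of their masses times $\phi_v(\text{output})$. Then $|\hat u_v|\le W^Q$.

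**Bias.** Condition on $(U,\mathcal F)$, and let $\bar u_v$ be the conditional mean of $\hat u_v$. The batches are independent, so $\bar u_v$ is the same sum with each signed measure replaced by its mean. Each mean is within $\xi$ of the point mass at the correct answer. Hence

$$|\bar u_v-\phi_v(\tilde p_v)|\le(1+\xi)^Q-1\le\zeta/5\qquad(v\in U).$$

Together with Lemma 8, this gives $(\mathbf E\|\bar u-u\|^2)^{1/2}\le2\zeta/3$.

**Noise.** Let $\Delta'$ be a second threshold, used only in the analysis. Call $v$ *bad* if it is within distance $Q$, in $H[U]$, of a vertex of degree above $\Delta'$. By considering the nearest such vertex, we see that the number of bad vertices is at most

$$(\Delta'+1)^Q\sum_{v:\,d_v>\Delta'}(1+d_v).$$

For $d>\Delta'$ we have $1+d\le2Ke^{-\Delta'/(2K)}e^{d/K}$. The expected number of bad vertices is therefore at most $4eKn(\Delta'+1)^Qe^{-\Delta'/(2K)}$. Choose $\Delta'\le\operatorname{poly}(KQ\log(W)/\zeta)$ so that this is at most $n\zeta^2/(36W^{2Q})$.

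Set $z_v=0$ at bad vertices and $z_v=\hat u_v-\bar u_v$ elsewhere, and let $r=\hat u-u-z$. The centered noise at bad vertices has root mean square norm at most $\zeta/3$. Thus $\mathbf E\|r\|^2\le\zeta^2$.

Given $(U,\mathcal F)$, the variable $z_v$ is centered and depends only on batch memberships within distance $Q$ of $v$. If two vertices that are not bad have intersecting balls, they are joined by a path of length at most $2Q$ through vertices of degree at most $\Delta'$. So each row of the conditional covariance matrix of $z$ has at most $(\Delta'+1)^{2Q}$ nonzero entries. The lemma follows with $D=4W^{2Q}(\Delta'+1)^{2Q}$, which has the stated size. ∎

## Appendix B. Proofs of Lemmas 4 and 5

### B.1 Proof of Lemma 4

By (2), every nonnegative $\mathcal F_{j-1}$-measurable function $h$ on pairs satisfies

$$\mathbf E\sum_{R\times S}q_jh=\mathbf E\sum_Mh. \tag{4}$$

Taking $h=1$ gives $\mathbf E\langle1,\sigma\rangle\le2$.

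Let $X$ be an additional uniform draw from $R$, not added to the history. Put

$$\xi_j=\min(q_j(X,Y_j),\tau)/\tau\in[0,1],\qquad\vartheta=s/(n\tau)\ge1 .$$

We bound $\sum_j\xi_j$ under two filtrations.

First leave $U$ hidden. Apply (4) to functions of the row alone. Since $M$ is a matching, this gives $\mathbf E[q_j(X,Y_j)\mid\mathcal F_{j-1},X]\le1/n$. Using $e^\xi\le1+2\xi$ on $[0,1]$ and conditioning successively, we get

$$\mathbf E\exp\Big(\sum_j\xi_j\Big)\le e^{2\vartheta}.$$

Now reveal $U$. The conditional means $\mathbf E[\xi_j\mid\mathcal F_{j-1},X,U]$ sum to $\vartheta\sigma_X$. Using $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we get

$$\mathbf E\exp\Big(\vartheta\sigma_X/2-\sum_j\xi_j\Big)\le1 .$$

Cauchy–Schwarz gives $\mathbf Ee^{\vartheta\sigma_X/4}\le e^\vartheta$, and Jensen's inequality then gives $\mathbf Ee^{\sigma_X/4}\le e$. The argument for columns is the same.

Given $U$ and $\bar q$, the degree $d'_v$ of $v$ in $H'[U]$ is a sum of independent Bernoulli variables with total mean $\sigma_v/\tau$. The conditional mean of $e^{\tau d'_v/8}$ is thus at most

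$$\exp\big((e^{\tau/8}-1)\sigma_v/\tau\big)\le e^{\sigma_v/4}.$$

This proves sparsity.

Finally, by (4), the left side of (3) equals

$$\frac1s\sum_{j=1}^s\mathbf E\sum_M\big[\min(1,q_j/\tau)+h\min(1,\tau/q_j)\big].$$

One of the two minima equals $1$, so each bracket is at least $h$. ∎

### B.2 Proof of Lemma 5

Write $p=p^H$, and put

$$\kappa=\eta^3/16,\qquad\zeta=\kappa^3/17,\qquad s=\lceil\beta n\rceil,\qquad\tau=\beta\zeta^2/(D+1)^2,$$

where $D$ is the number given by Lemma 3 for $K,\eta,\beta,\zeta$.

**Step 1: A matching of violated edges.** Let $M^*$ be an optimal perfect matching of $U$. The average over $M^*$ of the violation $w(x,y)-p_x-p_y$ is at least $\mathrm{OPT}-V(H)$. Violations are at most $1$. So in expectation at least $\eta n$ edges of $M^*$ have violation at least $5\eta$.

Round both prices of each such edge up to multiples of $\eta$. There are at most $4/\eta^2$ possible outcomes. Hence there are constants $t_1,t_2$ for which

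$$M=\{xy\in M^*:\ p_x\le t_1,\ p_y\le t_2,\ w(x,y)\ge t_1+t_2+3\eta\}$$

satisfies $\mathbf E|M|\ge4\kappa n$.

Let $\phi(z)=\min(1,(1-z)_+)$. Put $u_x=\phi((p_x-t_1)/\eta)$ for rows and $u_y=\phi((p_y-t_2)/\eta)$ for columns. Then $u=1$ at the endpoints of $M$, and

$$w(x,y)\ge t_1+t_2+3\eta\ \text{ and }\ u_xu_y>0\quad\Longrightarrow\quad w(x,y)-p_x-p_y\ge\eta. \tag{5}$$

**Step 2: A phase in which little is learned.** Keep $H$, $M$ and $u$ fixed, and run $\lceil2/\zeta^2\rceil$ phases. Each phase does the following, in order:

1. It constructs $\bar q$ and $H'$ as in Section 4.3.
2. It computes $\hat u$ by Lemma 3.
3. It makes $s$ further draws from each side.

A phase uses at most $5\beta n$ draws per side in expectation.

For a history $\mathcal F$, define the known function

$$a^{\mathcal F}_v=\mathbf E[u_v\mathbf 1\{v\in U\}\mid\mathcal F]\big/\Pr(v\in U\mid\mathcal F).$$

For every bounded $\mathcal F$-measurable function $h$ on names,

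$$\mathbf E\langle u-a^{\mathcal F},h\rangle=0. \tag{6}$$

If $\mathsf v$ is an extra uniform draw from $U$, then $a^{\mathcal F}_{\mathsf v}=\mathbf E[u_{\mathsf v}\mid\mathcal F,\mathsf v]$. As the history grows, this is a martingale in $[0,1]$, and its increments are orthogonal. So there is a phase whose initial and final predictors, $a$ and $a^+$, satisfy

$$\mathbf E\|a^+-a\|^2\le\zeta^2 .$$

The index of this phase depends only on the prior. Use its $\bar q$, $H'$ and $\hat u$, and set $H^+=H\cup H'$. This graph is $(K+8/\tau)$-sparse, as required.

Let $d'$ be the vector of degrees in $H'[U]$. Lemma 4 and the inequality $z^2\le e^z$ for $z\ge0$ give

$$\mathbf E\|\sigma\|^2\le10^2,\qquad\mathbf E\|\tau d'\|^2\le20^2. \tag{7}$$

**Step 3: The new edges carry predicted violations.** By (6),

$$\mathbf E\sum_{v\in U}u_v\mathbf 1\{a_v<\kappa\}\le2\kappa n .$$

So in expectation at least $2\kappa n$ edges of $M$ have $a\ge\kappa$ at both ends. Applying (3) with $h(x,y)=a_xa_y$ gives

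$$\mathbf E|M\cap H'|+\mathbf E\sum_{R\times S}\bar q(x,y)a_xa_y\ge2\kappa^3n. \tag{8}$$

**Step 4: The predictions can be replaced by the truth.** Define the symmetric operator $(Gh)_v=\sum_{v'\in U}\bar q(v,v')h_{v'}$, and let $b=G(u+a)$. Then $0\le b\le2\sigma$, and

$$\frac1n\sum_{R\times S}\bar q(x,y)(u_xu_y-a_xa_y)=\tfrac12\langle u-a,b\rangle. \tag{9}$$

We show that $b$ is almost known at the end of the phase. Let $v_1,\dots,v_s$ be the final draws of the phase from the side opposite to $v$, and put

$$\hat b_v=\frac ns\sum_{j=1}^s\bar q(v,v_j)(\hat u_{v_j}+a_{v_j}).$$

On $U$ we have $\hat b-b=Gr+Gz+\big(\hat b-G(\hat u+a)\big)$. We bound the three terms separately.

- By (7), $\mathbf E\langle1,|Gr|\rangle\le\mathbf E\langle\sigma,|r|\rangle\le10\zeta$.
- The weights $\bar q\le\tau$ are fixed before $\hat u$ is computed. Lemma 3 therefore gives $\mathbf E\|Gz\|^2\le D\tau\,\mathbf E\langle1,\sigma\rangle\le2\zeta^2$.
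- Given $U$ and everything before the final draws, the third term is centered, with variance at most $(n/s)(D+1)^2\tau\sigma_v$ at $v$. Its expected squared norm is at most $2\zeta^2$.

Since $\langle1,|h|\rangle\le\sqrt2\|h\|$, we obtain $\mathbf E\langle1,|\hat b-b|\rangle\le14\zeta$.

By (6), $\mathbf E\langle u-a^+,\hat b\rangle=0$. Using $|u-a^+|\le1$ and (7),

$$|\mathbf E\langle u-a,b\rangle|\le|\mathbf E\langle u-a^+,b-\hat b\rangle|+|\mathbf E\langle a^+-a,b\rangle|\le14\zeta+20\zeta=2\kappa^3 .$$

Combine this with (8) and (9), and recall that $xy$ enters $H'$ with probability $\bar q(x,y)/\tau$. We get

$$\mathbf E\sum_{xy\in H'[U]}\big(\mathbf 1\{xy\in M\}+\tau\big)u_xu_y\ge\kappa^3n. \tag{10}$$

**Step 5: The prices must move.** Every edge of $H'$ has positive posterior probability of lying in $M$, so its weight is at least $t_1+t_2+3\eta$. Put $\chi=|p^{H^+}-p|$. By (5) and the feasibility of $p^{H^+}$, we have $\chi_x+\chi_y\ge\eta u_xu_y$ on every edge of $H'[U]$. Summing with the weights in (10) and using (7),

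$$\eta\kappa^3\le\mathbf E\langle1+\tau d',\chi\rangle\le22\,(\mathbf E\|\chi\|^2)^{1/2}.$$

The vector $p^{H^+}$ is feasible for $H$. By (1),

$$\mathbf EV(H^+)-\mathbf EV(H)\ge\frac\eta2\Big(\frac{\eta\kappa^3}{22}\Big)^2=c_0\eta^{21}. \qquad∎$$

## Appendix C. Proofs of the statistical consequences

Below we replace $\eta$ by fixed powers of $\eta$ and multiply $t$ by factors $\operatorname{poly}(1/\eta)$. Both changes are absorbed by increasing the constant in $\operatorname{Tow}$.

### C.1 Proof of Corollary 2

The law of the matrix $(c(X_i,Y_j))_{i,j\le n}$ is invariant under row and column permutations. Its upper left $m\times m$ corner can therefore serve as the random submatrix. Its assignment value is $W_c(\hat\mu_n,\hat\nu_n)$, so Theorem 1 gives part 1.

For part 2, Kantorovich duality gives

$$W_c(\mu,\hat\nu_n)=\max_{p\in[0,1]^n}\Big\{\int\min_{j\le n}\big(c(x,Y_j)+p_j\big)\,d\mu(x)-\frac1n\sum_jp_j\Big\}.$$

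The restriction to the cube loses nothing: shift $p$ to have minimum $0$, then truncate it at $1$.

Let $k=\lceil\eta^{-3}\rceil$. Hoeffding's inequality over an $\eta$-grid of the cube yields

$$\mathbf E\,|W_c(\hat\mu_{kn},\hat\nu_n)-W_c(\mu,\hat\nu_n)|\le2\eta+\sqrt{\frac{n\log(2+1/\eta)+\log2}{2kn}}\le3\eta .$$

Changing one $Y_j$ changes $W_c(\mu,\hat\nu_n)$ by at most $1/n$. Its standard deviation is thus at most $n^{-1/2}\le\eta$.

Now $W_c(\hat\mu_{kn},\hat\nu_n)$ is the assignment value of a $kn\times kn$ matrix in which every column is repeated $k$ times. A random $m\times m$ submatrix involves $m$ draws from $\mu$ and at most $m$ from $\nu$. We can generate one with the correct law by first drawing the pattern of repeated columns. Theorem 1, with $kt$ in place of $t$, then estimates $\mathbf EW_c(\mu,\hat\nu_n)$ with error at most $5\eta$. Rescaling $\eta$ completes the proof. ∎

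### C.2 Proof of Theorem 6

Apply part 2 of Corollary 2 to two disjoint subsamples of size $\lfloor N/2\rfloor$, with $\mu=\nu=\mathbb P$, accuracy $\eta^2/4$ and factor $3t$. Call the estimate $F$. The standard deviation of $\varepsilon_n$ is at most $n^{-1/2}\le\eta^2/4$, so $\mathbf E|F-\varepsilon_n|\le\eta^2/2$. By Markov's inequality, $\hat\varepsilon_n=F+\eta/2$ has the required property. ∎

### C.3 Proof of Theorem 7

**A dual with bounded multipliers.** We use the dual of Frogner et al. with its multipliers restricted to a box. Put $B=2/\eta$. For $\alpha\in[0,B]$ and $\lambda\in[0,B]^{\mathcal Y}$, define

$$\Phi(\theta,\alpha,\lambda)=\sup_\pi\mathbf E^\pi\big[\ell_\theta(X,Y)-\alpha c((X,Y),Z')-\lambda_Y\big],$$

where $\pi$ ranges over laws of $(X,Y,Z')$ with $X\sim\mathbb P_{\mathcal X}$ and $Z'\sim\hat{\mathbb P}_n$. Then $-\Phi$ is the transport cost between $\mathbb P_{\mathcal X}$ and $\hat{\mathbb P}_n$ for the cost function

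$$(x,z')\mapsto\min_y\{\alpha c((x,y),z')+\lambda_y-\ell_\theta(x,y)\}\in[-1,2B]. \tag{11}$$

Set

$$g_\varepsilon(\theta)=\inf_{\alpha,\lambda}\Big\{\alpha\varepsilon+\max_{r\in\mathcal I}\sum_y\lambda_yr_y+\Phi(\theta,\alpha,\lambda)\Big\}. \tag{12}$$

The multipliers range over a compact box, so the minimax theorem gives

$$g_\varepsilon(\theta)=\sup_{\pi,\ r\in\mathcal I}\Big\{\mathbf E^\pi\ell_\theta-B(\mathbf E^\pi c-\varepsilon)_+-B\,\mathrm{TV}(\pi_Y,r)\Big\}.$$

Suppose that $\mathcal P_{n,\varepsilon}\neq\emptyset$. Then $g_\varepsilon\ge f_{n,\varepsilon}\ge0$, so we may restrict the supremum to pairs $(\pi,r)$ with objective at least $-1$. For these pairs,

$$(\mathbf E^\pi c-\varepsilon)_++\mathrm{TV}(\pi_Y,r)\le2/B=\eta .$$

Relabel a mass $\mathrm{TV}(\pi_Y,r)$ so that $Y$ has law $r$. This changes the expected cost and the expected loss by at most that mass. The new law of $(X,Y)$ lies in $\mathcal P_{n,\varepsilon+\eta}$, and its expected loss is at least the objective. Hence

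$$f_{n,\varepsilon}\le g_\varepsilon\le f_{n,\varepsilon+\eta}. \tag{13}$$

**Estimating $\Phi$ uniformly.** Let $\gamma=\eta/60$, and let $\bar\Phi=\mathbf E\Phi$ be the mean over the $n$ examples. Both $\Phi$ and $\bar\Phi$ are $1$-Lipschitz for the pseudometric

$$d_{\mathbb P_{\mathcal X}}(\theta,\theta')+|\alpha-\alpha'|+\|\lambda-\lambda'\|_\infty .$$

The product of a $\gamma$-net of $\Theta$ with $\gamma$-grids of the multipliers has at most $J'=J\operatorname{poly}(1/\eta)^{|\mathcal Y|+1}$ points. Under the assumed bound on $N$, each of the next three statements holds with probability at least $1-\eta/3$.

1. *We have $\sup|\Phi-\bar\Phi|\le7\gamma$.* One example changes $\Phi$ by at most $(2B+1)/n$. Apply McDiarmid's inequality, with deviation $\gamma$, on a fixed product net for $d_{\mathbb P_{\mathcal X}}$.

2. *If $\mathbb Q$ is the empirical feature distribution of the first $\lfloor N/2\rfloor$ examples, then $\sup|d_{\mathbb Q}-d_{\mathbb P_{\mathcal X}}|\le17\gamma$.* We use Pollard's inequality (Györfi et al., 2002, Theorem 9.1). It states that if a class of $[0,1]$-valued functions has empirical $L^1$ covering numbers at most $M$ at scale $\xi/8$, then its empirical means on $k$ points are uniformly $\xi$-accurate except with probability $8Me^{-k\xi^2/128}$. The functions $\max_y|\ell_\theta-\ell_{\theta'}|$ have $2\gamma$-covers of size $J^2$, so we may take $\xi=17\gamma$ and $M=J^2$.

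3. *On a product net for $d_{\mathbb Q}$, the remaining examples estimate $\bar\Phi$ within $\gamma$.* Split them into $O(\log(J'/\eta))$ blocks, and discard the labels in one half of each block. For each net point, apply part 2 of Corollary 2 in every block to a rescaling of (11), with mean error at most $\gamma/4$ on the original scale. Each estimate is $\gamma$-accurate with probability at least $3/4$. Take the median over blocks and a union bound over the net.

Extend the estimates in statement 3 to a function $\hat\Phi$ by using the nearest net point in each coordinate. When all three statements hold,

$$\sup|\hat\Phi-\Phi|\le\gamma+(18\gamma+2\gamma)+7\gamma\le\eta/2 .$$

Define $\hat f_\varepsilon$ by substituting $\hat\Phi$ for $\Phi$ in (12) and adding $\eta/2$. Then $g_\varepsilon\le\hat f_\varepsilon\le g_\varepsilon+\eta$, and (13) completes the proof. ∎
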